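# A Short Proof of Convergence for Encoder-only Shallow Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Wu, Liu, Chrysos and Cevher for shallow Transformers with softmax attention, standard attention scaling and LeCun/He initialization. The proof uses no smoothness of the loss, no Hermite series and no matrix Chernoff bound. One near-orthogonality inequality for the data shows both that the features are linearly independent and that the attention weights move slowly. Gradient descent is then a small perturbation of linear regression on the output layer. We keep the original rate and step sizes, and the width requirement falls from cubic to quadratic in the sample size. The dissimilarity assumption is applied to all data pairs simultaneously, as the original proof requires. If it is only assumed pair by pair, the original probability bound is false, and we prove a corrected one.

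## 1 Introduction

Transformers (Vaswani et al., 2017) are trained by gradient methods on a non-convex loss, and few convergence guarantees cover the scaling and initialization used in practice. For an input $X\in\mathbb R^{d_s\times d}$ with $d_s$ tokens, a self-attention layer of width $m$ computes
$$\sigma_s\big(\tau_0XW_Q^\top W_KX^\top\big)\,XW_V^\top ,\qquad W_Q,W_K,W_V\in\mathbb R^{m\times d},$$
where $\sigma_s$ applies the softmax to each row. The standard scaling is $\tau_0=m^{-1/2}$.

Wu et al. (2023) follow this layer with a ReLU, pooling and a linear output. Their main result, Theorem 1, states that gradient descent (GD) on $N$ samples converges linearly to a global minimum when $m=\tilde\Omega(N^3)$. Its proof passes through eleven lemmas, the longest of which estimates a Lipschitz constant for the network gradient. This suggests a question:

*Can convergence be proved from first derivatives alone?*

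We show that it can, using two lemmas and one induction.

- *Dynamics:* If the Jacobian with respect to the hidden weights is small compared with the least singular value of the features, then the output layer alone drives the loss to zero.
- *Data:* The map $(B_n)_n\mapsto\sum_nX_n^\top B_nX_n$ is bounded above and below. The lower bound controls the Gram matrix of the features. The upper bound controls attention, because the adjoint map sends $\tau_0W_Q^\top W_K$ to the attention logits.
- *Initialization:* Apart from standard Gaussian norm bounds, all concentration estimates come from one scalar Bernstein inequality.

## 2 Related work

**Convergence of Transformers:** The model and the theorem are due to Wu et al. (2023), and we know of no other proof. Song et al. (2024) study an attention layer with a fixed output vector, and Qin et al. (2025) study a block with residual connections. Both impose deterministic conditions on the initial weights. Arda et al. (2026) obtain a sublinear rate for projected GD with many heads and a smooth activation. They also note that the argument of Wu et al. relies on $d\ge N$.

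**Over-parameterization for convergence analysis:** Our tools come from work on fully connected networks. Nguyen (2021) avoids smoothness by splitting a GD step into its output and hidden parts. The potential "path length plus residual" is due to Oymak and Soltanolkotabi (2019). Proposition 1 combines these two ideas. Separating the neurons near the ReLU kink is standard (Du et al., 2019; Allen-Zhu et al., 2019). So is bounding a Gram matrix through one Hermite component and diagonal dominance (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021). Wu et al. use degree one. We use degree two, where the same inequality also bounds the attention logits, by the classical duality behind Bessel's inequality.

## 3 Problem setting

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For $F\in\mathbb R^{N\times m}$, let $\sigma_{\min}(F)=\lambda_{\min}(FF^\top)^{1/2}$. The training set is $(X_n,y_n)_{n=1}^N$ with $N\ge2$. The indices $n,i,k$ run over samples, tokens and neurons. Superscripts denote GD steps.

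The symbols $\lesssim$ and $\gtrsim$ hide factors polynomial in $d_s$ and in the data constants $C_x,C_y,C_\lambda^{-1}$ of Section 4.2. They hide nothing else.

### 3.2 Model formulation of shallow Transformer

The parameters are $\theta=(u,w)$. Here $u=(W_Q,W_K,W_V)$ is regarded as one Euclidean vector, and $w\in\mathbb R^m$ is the output layer. Put $A=\tau_0W_Q^\top W_K$, and let $\beta_{ni}^\top$ be row $i$ of $\sigma_s(X_nAX_n^\top)$. With $\sigma_r$ the ReLU, the network is
$$z_{ni}=X_n^\top\beta_{ni},\qquad h_{ni}=W_Vz_{ni},\qquad f(X_n;\theta)=w^\top\sum_{i=1}^{d_s}\sigma_r(h_{ni}).\tag{1}$$
Let $F(u)\in\mathbb R^{N\times m}$ have rows $\sum_i\sigma_r(h_{ni})^\top$. The residual is $r=F(u)w-y$, and the loss is $\ell=\frac12\|r\|^2$.

The initial weights are independent centered Gaussians, with variance $\kappa/d$ in $u^0$ and $\kappa/m$ in $w^0$. LeCun initialization is $\kappa=1$ and He initialization is $\kappa=2$.

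A dot denotes the chain-rule derivative in a direction $\dot u$, with any fixed convention $\sigma_r'(0)\in[0,1]$. Define the hidden Jacobian by $J(\theta)\dot u=\dot Fw$. GD trains all the weights:
$$w^{t+1}=w^t-\gamma F(u^t)^\top r^t,\qquad u^{t+1}=u^t-\gamma J(\theta^t)^\top r^t.\tag{2}$$

**Remarks:** Our $m,w,F$ are $d_m,w_O,F_{\rm pre}$ in Wu et al. We pool by summation, as their proofs do. Averaging divides $F$ and $J$ by $d_s$ and changes only constants.

Bounds on $\dot F$ may be integrated along segments. Indeed, for a scalar $C^1$ function $h$, the function $\sigma_r(h)$ is locally Lipschitz. Its derivative is $\sigma_r'(h)h'$ except at the simple zeros of $h$, which are isolated.

## 4 Main results

Section 4.1 gives a deterministic criterion for convergence. Section 4.2 applies it to LeCun/He initialization, and Section 4.3 compares the outcome with the original theorem.

### 4.1 General framework for convergence analysis

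**Proposition 1.** *Suppose $\alpha:=\sigma_{\min}(F(u^0))>0$. Set $R=3\|r^0\|/\alpha$ and*
$$\mathcal B=\{(u,w):\|u-u^0\|\le R,\ \|w-w^0\|\le R\}.$$
*Assume that $\gamma>0$ and that, throughout $\mathcal B$,*
$$\|F(u)-F(u^0)\|\le\frac\alpha{10},\qquad\|J(\theta)\|\le\frac\alpha{10},\qquad\gamma\|F(u)\|^2\le1.\tag{3}$$
*Then the GD iterates converge to a point of zero loss, and*
$$\ell(\theta^t)\le\Big(1-\gamma\frac{\alpha^2}2\Big)^t\ell(\theta^0)\qquad\text{for all }t\ge0.\tag{4}$$

**Proof sketch:** An output step of length $p$ lowers $\|r\|$ by at least $0.45\alpha p$. The hidden step raises it by at most $0.1\alpha p$. Hence the whole path has length at most $R$. The full proof is in Appendix B.2.

### 4.2 LeCun and He initialization under the $m^{-1/2}$ setting

**Assumption 1.** The data are bounded: $\|X_n\|_F\le\sqrt{d_s}\,C_x$ and $\|y\|\le C_y\sqrt N$.

**Assumption 2.** The inputs have full row rank: $\lambda_{\min}(X_nX_n^\top)\ge C_\lambda>0$.

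**Assumption 3.** There is $\hat c>0$ such that, for every $t>0$, with probability at least $1-\exp(-t^{\hat c})$ all the overlaps $|\langle X_n^\top X_n,X_{n'}^\top X_{n'}\rangle|$, $n\ne n'$, are less than $t$.

**Remark:** These are the assumptions of Wu et al. in the form their proof uses. The label bound is implicit in their estimate $\|r^0\|=\tilde O(\sqrt N)$. The constant $C_\lambda$ appears in their Appendix C.3, and exists because their input space is compact. They word Assumption 3 for a pair, but apply it without a union bound to a whole Gershgorin row whose index depends on the sample. Section 4.3 treats the pair-by-pair reading.

**Theorem 1.** *Consider LeCun or He initialization with $0<\tau_0\le m^{-1/2}$, under Assumptions 1 and 2. There is a constant $C_0$, polynomial in $d_s,C_x,C_y,C_\lambda^{-1}$, with the following property. Let $\delta\in(0,1)$, and suppose*
$$m\ge C_0\,N(N+d)\log^2\frac{6m}\delta,\qquad 0<\gamma\le\frac1{Nd_s^3C_x^2(\|W_V^0\|+1)^2}.\tag{5}$$
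*Fix any training set with*
$$\max_{n\ne n'}\,|\langle X_n^\top X_n,X_{n'}^\top X_{n'}\rangle|\le t_*:=\frac{C_\lambda^2}{2(N-1)}.\tag{6}$$
*With probability at least $1-\delta$ over the initialization, $\alpha^2\gtrsim m/d$, and GD converges to a global minimum of zero loss at the rate (4).*

*Consequently, under Assumptions 1–3 this conclusion holds with probability at least*
$$1-\delta-\exp\big(-(C_\lambda^2/2)^{\hat c}(N-1)^{-\hat c}\big).$$

**Proof sketch:** Near-orthogonality of the data gives $\alpha\gtrsim\sqrt{m/d}$. On $\mathcal B$, the features move by only $\tilde O(\sqrt N)$. The Jacobian $J$ is small because the random signs of $w^0$ cancel and few neurons change state. Proposition 1 then applies. The full proof is in Appendix B.3.

### 4.3 Discussion on convergence results

**Comparison of statements:** Wu et al. assert (4) for $m\ge d$ and $m=\tilde\Omega(N^3)$, with probability at least
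$$1-8e^{-m/2}-\delta-\exp\big(-\Omega((N-1)^{-\hat c}d_s^{-1})\big).$$
Theorem 1 gives the same rate with at least this probability.

Their $\tilde\Omega$ absorbs $d$, $d_s$ and the data constants. For instance, the first width condition in their Appendix C.3 requires $m\gtrsim dN^2$. In that convention, (5) reads $m=\tilde\Omega(N^2)$. Theorem 1 therefore also contains their quadratic bound for LeCun/He initialization with $\tau_0=m^{-1}$.

In their notation, our bound on $\gamma$ is $(\rho\bar\lambda_V)^{-2}$. They require $\gamma\le1/C$ with $C\ge(\rho\bar\lambda_V)^2$, so all their step sizes are covered.

**Comparison of proofs:** Two problematic steps of the original argument disappear. Its smoothness estimate treats $\sigma_r'$ as Lipschitz, although $\sigma_r'$ jumps at zero. Its bound on $FF^\top$ keeps only the first token, although the cross terms between tokens need not be positive semidefinite. We need no smoothness estimate, and Lemma 1 treats all tokens together.

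**The pair-by-pair reading of Assumption 3:** Suppose the tail bound is known only for each pair separately. A union bound for (6) then gives the conclusion of Theorem 1 with probability at least
$$1-\delta-\tbinom N2\exp(-t_*^{\hat c}).$$
When $t_*^{\hat c}\ge4\log N$, the last term is at most $\exp(-t_*^{\hat c}/2)$, which has the original form.

In general, some correction is unavoidable. Take $d_s=1$, $d=2$ and all labels equal to $1$. Draw the inputs independently as $s\,e_j^\top$, with $j$ uniform on $\{1,2\}$ and $s$ independent and uniform on $[\frac14,\frac12]$. Each overlap is at most $1/16$ and vanishes with probability $1/2$, so the pairwise bound holds with $\hat c=1$.

For $N\ge3$, almost surely two inputs lie on the same ray and have different lengths. When $d_s=1$, the network is positively homogeneous in its input. Hence $\alpha=0$ and $\inf\ell>0$ at every width. Yet the original probability bound is positive for small $\delta$ and large $m$. So the original theorem, understood as convergence to zero loss as in Wu et al., fails under this reading.

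## 5 Conclusion

Global convergence of the shallow Transformer follows from a lower bound on its features and an upper bound on its hidden Jacobian. One inequality for the data underlies both bounds, and the softmax is differentiated only once. Like the original, the argument concerns training near initialization on nearly orthogonal inputs.

## Contents of the Appendix

Appendix A states the two textbook facts we use. Appendix B contains the complete proofs.

## A Theoretical background

**Gaussian matrices** (Vershynin, 2012, Corollary 5.35). If $G\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries and $m\ge d$, then $\|G\|\le3\sqrt m$ with probability at least $1-2e^{-m/2}$.

**Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $(U_k,V_k)_{k=1}^m$ be i.i.d. pairs whose two components have sub-Gaussian norms at most $K_1$ and $K_2$. For $0<L\le m$, with probability at least $1-2e^{-L}$,
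$$\Big|\sum_k\big(U_kV_k-\mathbb E\,U_kV_k\big)\Big|\le CK_1K_2\sqrt{mL},\tag{7}$$
where $C$ is an absolute constant. The components of a pair may be dependent.

## B Proof for convergence analysis

Fix a training set satisfying Assumptions 1 and 2 and condition (6). Each $\beta_{ni}$ is a probability vector, so $1/d_s\le\|\beta_{ni}\|^2\le1$. Thus, for all weights,
$$C_\lambda/d_s\le\|z_{ni}\|^2\le d_sC_x^2.\tag{8}$$

Put $\mu=\sqrt{m/d}$, $L=\log(6m/\delta)$ and $C_0=\varepsilon^{-6}$. Here $\varepsilon\in(0,1)$ is a sufficiently small constant, and *implied constants never depend on $\varepsilon$*. The width condition gives $m\ge\max\{d,2L\}$ and
$$\sqrt N\,L\le\varepsilon^3\mu,\qquad NL\le\varepsilon^3\sqrt m.\tag{9}$$

### B.1 Auxiliary lemmas

**Lemma 1 (Data).**

*(a) Every $H\in\mathbb R^{d\times d}$ satisfies $\sum_n\|X_nHX_n^\top\|_F^2\lesssim\|H\|_F^2$.*

*(b) For any fixed weights, any $a\in\mathbb R^N$ and $g\sim\mathcal N(0,I_d)$,*
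$$\mathbb E\Big(\sum_{n,i}a_n\sigma_r(\langle g,z_{ni}\rangle)\Big)^2\ge\frac{C_\lambda}{8\pi}\|a\|^2.$$

*Proof.* For arbitrary $B_n\in\mathbb R^{d_s\times d_s}$, let $M_n=X_n^\top B_nX_n$ and $M=\sum_nM_n$. Assumptions 1 and 2 give
$$C_\lambda\|B_n\|_F\le\|M_n\|_F\lesssim\|B_n\|_F.$$
For $n\ne n'$, the matrix $P=X_nX_{n'}^\top$ satisfies $\|P\|_F^2=\langle X_n^\top X_n,X_{n'}^\top X_{n'}\rangle\le t_*$. Hence
$$|\langle M_n,M_{n'}\rangle|=|\langle B_n,PB_{n'}P^\top\rangle|\le t_*\|B_n\|_F\|B_{n'}\|_F\le\frac{\|M_n\|_F\|M_{n'}\|_F}{2(N-1)}.$$
Summing over $n\ne n'$ gives
$$\tfrac12\sum_n\|M_n\|_F^2\le\|M\|_F^2\le\tfrac32\sum_n\|M_n\|_F^2.\tag{10}$$

(a) By the upper bound in (10), the linear map $(B_n)_n\mapsto M$ has norm $\lesssim1$. So does its adjoint, which is $H\mapsto(X_nHX_n^\top)_n$.

(b) Choose $B_n=a_n\sum_i\beta_{ni}\beta_{ni}^\top/\|z_{ni}\|$, so that $M_n=a_n\sum_iz_{ni}z_{ni}^\top/\|z_{ni}\|$. Positive semidefinite matrices have nonnegative inner products, so (8) gives
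$$\|M_n\|_F^2\ge a_n^2\sum_i\|z_{ni}\|^2\ge C_\lambda a_n^2.$$
For $z\neq0$ we have
$$\mathbb E\big[\sigma_r(\langle g,z\rangle)(gg^\top-I)\big]=\frac{zz^\top}{\sqrt{2\pi}\,\|z\|}.$$
To check this, rotate and scale to $z=e_1$. The only nonzero entry is then $\mathbb E[\sigma_r(g_1)(g_1^2-1)]=1/\sqrt{2\pi}$.

Let $\psi$ be the sum in (b), and let $q=\langle M,gg^\top-I\rangle$. The identity gives $\mathbb E[\psi q]=\|M\|_F^2/\sqrt{2\pi}$. Diagonalizing $M$ gives $\mathbb Eq^2=2\|M\|_F^2$. By Cauchy–Schwarz, $\mathbb E\psi^2\ge\|M\|_F^2/(4\pi)$. The lower bound in (10) finishes the proof. ∎

**Lemma 2 (Initialization).** *With probability at least $1-\delta$, all of the following hold.*

*(a) $\|W_Q^0\|,\|W_K^0\|,\|W_V^0\|\lesssim\mu$ and $\|w^0\|_\infty\lesssim\sqrt{L/m}$.*

*(b) $\|r^0\|\lesssim\sqrt{NL}$.*

*(c) $\alpha\gtrsim\mu$.*

*(d) For all $n,i$ and all $h\in\mathbb R^m$,*
$$\big\|X_n(W_V^0)^\top\big(w^0\circ\sigma_r'(h)\big)\big\|\lesssim\varepsilon\sqrt m+\varepsilon^{-2}\sqrt L\,\|h-h^0_{ni}\|.$$

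*Proof.* We use $3+m+N+N^2+2Nd_s^2$ tail bounds, which is at most $3m$ for small $\varepsilon$. Each fails with probability at most $2e^{-L}=\delta/(3m)$.

Part (a) follows from the Gaussian matrix bound and the Gaussian tail of each $w_k^0$.

For the other parts, condition on $W_Q^0$ and $W_K^0$. This fixes every $z^0_{ni}$. Let $v_k^\top$ be row $k$ of $W_V^0$. The pairs $(v_k,w_k^0)$ are i.i.d., and $w_k^0$ is centered and independent of $v_k$. The entries $F^0_{nk}=\sum_i\sigma_r(\langle v_k,z^0_{ni}\rangle)$ of $F^0=F(u^0)$ have sub-Gaussian norm $\lesssim d^{-1/2}$, and $w_k^0$ has sub-Gaussian norm $\lesssim m^{-1/2}$.

(b) Each output $\sum_kw_k^0F^0_{nk}$ has mean zero. By (7), its absolute value is $\lesssim\sqrt{L/d}$. Also $\|y\|\lesssim\sqrt N$.

(c) Lemma 1(b) gives $\lambda_{\min}(\mathbb E[F^0(F^0)^\top])\gtrsim m/d$. By (7), each entry of $F^0(F^0)^\top$ differs from its mean by $\lesssim\sqrt{mL}/d$. The deviation in spectral norm is therefore $\lesssim N\sqrt{mL}/d\le\varepsilon^3m/d$, by (9). For small $\varepsilon$, this leaves $\alpha^2\gtrsim m/d$.

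(d) Fix $n,i$ and a row $x^\top$ of $X_n$. Write $h^0=h_{ni}^0$ and $b_k=w_k^0\langle v_k,x\rangle$. A neuron that changes state must have started near zero or moved far:
$$|\sigma_r'(h_k)-\sigma_r'(h_k^0)|\le\mathbf 1\{|h_k^0|\le\varepsilon^2\}+\varepsilon^{-2}|h_k-h_k^0|.$$
So the coordinate in (d) corresponding to $x$ satisfies
$$\Big|\sum_kb_k\sigma_r'(h_k)\Big|\le\Big|\sum_kb_k\sigma_r'(h^0_k)\Big|+\sum_k|b_k|\mathbf 1\{|h_k^0|\le\varepsilon^2\}+\varepsilon^{-2}\|b\|\,\|h-h^0\|.$$

The two sums on the right do not depend on $h$. By (7), each differs from its mean by $\lesssim\sqrt{L/d}\le\varepsilon\sqrt m$. The first has mean zero. For the second, (8) shows that $h_k^0$ is Gaussian with variance $\gtrsim1/d$, so $\mathbb P(|h_k^0|\le\varepsilon^2)\lesssim\varepsilon^2\sqrt d$. Since $\mathbb Eb_k^2\lesssim1/(md)$, Cauchy–Schwarz shows that its mean is
$$\lesssim m\,(md)^{-1/2}(\varepsilon^2\sqrt d)^{1/2}\le\varepsilon\sqrt m.$$
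Finally, $\|b\|\le\|w^0\|_\infty\|W_V^0x\|\lesssim\sqrt L$ by (a). ∎

### B.2 Proof of Proposition 1

Let $p_t=\max\{\|u^{t+1}-u^t\|,\|w^{t+1}-w^t\|\}$. We prove by induction that
$$\sum_{s<t}p_s+\frac3\alpha\|r^t\|\le R.\tag{11}$$
For $t=0$ this is the definition of $R$. Assume it holds for $t$, so that $\theta^t\in\mathcal B$. Write $F=F(u^t)$ and $r=r^t$.

By (3), $\sigma_{\min}(F)\ge0.9\alpha$ and $\|J(\theta^t)\|\le0.1\alpha$. The output step in (2) is therefore the longer one. Using also $\gamma\|F\|\le1/\|F\|$, we get
$$0.9\gamma\alpha\|r\|\le p_t=\gamma\|F^\top r\|\le\frac{\|r\|}{0.9\alpha}.\tag{12}$$
The upper bound and (11) show that $\theta^{t+1}\in\mathcal B$.

Now split the step:
$$r^{t+1}=(I-\gamma FF^\top)r+\big(F(u^{t+1})-F(u^t)\big)w^{t+1}.$$
Since $\gamma\|F\|^2\le1$, the first term satisfies
$$\|(I-\gamma FF^\top)r\|^2\le\|r\|^2-\gamma\|F^\top r\|^2\le\|r\|^2-0.9\alpha p_t\|r\|\le\big(\|r\|-0.45\alpha p_t\big)^2.$$
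The last bracket is nonnegative by (12). The second term has norm at most $0.1\alpha p_t$, by integrating $J$ along the segment from $(u^t,w^{t+1})$ to $(u^{t+1},w^{t+1})$, which lies in $\mathcal B$. Thus
$$\|r^{t+1}\|\le\|r^t\|-\frac\alpha3p_t,$$
which proves (11) for $t+1$.

The lower bound in (12) now gives $\|r^{t+1}\|\le(1-0.3\gamma\alpha^2)\|r^t\|$. We have $\gamma\alpha^2\le1$, and $(1-0.3x)^2\le1-x/2$ on $[0,1]$. This proves (4). Since $\sum_tp_t\le R$, the iterates converge, and their limit has zero loss by continuity. ∎

### B.3 Proof of Theorem 1

We verify (3) on the event of Lemma 2. Parts (b) and (c) give $\mu R\lesssim\sqrt{NL}$, so $R\le1$ for small $\varepsilon$ by (9). Since $\mu\ge1$, all three hidden matrices have spectral norm $\lesssim\mu$ on $\mathcal B$. Fix $\theta\in\mathcal B$ and a unit direction $\dot u$.

**Attention.** The derivative $\dot A=\tau_0(\dot W_Q^\top W_K+W_Q^\top\dot W_K)$ satisfies $\|\dot A\|_F\lesssim\tau_0\mu\le d^{-1/2}$. The softmax Jacobian $\operatorname{diag}(\beta)-\beta\beta^\top$ lies between $0$ and $I$. Lemma 1(a) therefore gives
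$$\sum_{n,i}\|\dot\beta_{ni}\|^2\le\sum_n\|X_n\dot AX_n^\top\|_F^2\lesssim\frac1d.\tag{13}$$

**Features.** Differentiating (1), we obtain
$$\dot h_{ni}=W_V^0X_n^\top\dot\beta_{ni}+\xi_{ni},\qquad \xi_{ni}=\dot W_Vz_{ni}+(W_V-W_V^0)X_n^\top\dot\beta_{ni}.\tag{14}$$
Here $\|\xi_{ni}\|\lesssim1$ by (8), (13) and $R\le1$. It follows that
$$\|\dot F\|_F^2\lesssim\sum_{n,i}\|\dot h_{ni}\|^2\lesssim\frac{\mu^2}d+N\lesssim\mu^2.$$
Integrating from $u^0$ to $u$ gives
$$\|F(u)-F(u^0)\|+\max_{n,i}\|h_{ni}-h_{ni}^0\|\lesssim\mu R\lesssim\sqrt{NL}\le\varepsilon\mu.\tag{15}$$

**Jacobian.** By (14),
$$(\dot Fw^0)_n=\sum_i\Big\langle X_n(W_V^0)^\top\big(w^0\circ\sigma_r'(h_{ni})\big),\dot\beta_{ni}\Big\rangle+\sum_i\big\langle w^0\circ\sigma_r'(h_{ni}),\xi_{ni}\big\rangle.$$
By Lemma 2(d), (15) and (9), the vector paired with $\dot\beta_{ni}$ has norm
$$\lesssim\varepsilon\sqrt m+\varepsilon^{-2}\sqrt N\,L\lesssim\varepsilon\sqrt m.$$
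The second sum has absolute value $\lesssim\|w^0\|\lesssim\sqrt L$. Taking the Euclidean norm over $n$ and using (13) gives $\|\dot Fw^0\|\lesssim\varepsilon\mu+\sqrt{NL}$. Hence
$$\|J(\theta)\dot u\|\le\|\dot Fw^0\|+R\|\dot F\|\lesssim\varepsilon\mu+\sqrt{NL}\lesssim\varepsilon\mu.\tag{16}$$

**Conclusion.** Since $\alpha\gtrsim\mu$, the bounds (15) and (16) give the first two conditions in (3) once $\varepsilon$ is small. All implied constants are polynomial in $d_s,C_x,C_y,C_\lambda^{-1}$, so $C_0=\varepsilon^{-6}$ can be chosen polynomial too. By (8), on $\mathcal B$,
$$\|F(u)\|\le\sqrt N\,d_s^{3/2}C_x\big(\|W_V^0\|+1\big),$$
so the third condition follows from (5). Proposition 1 proves the first assertion of the theorem.

Under Assumption 3, condition (6) fails with probability at most $\exp(-t_*^{\hat c})$. The initialization is independent of the data, so the second assertion follows. ∎
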